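# The exact Carathéodory number of binary interaction models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fix $k\ge2$, and let $d=\sum_{j=1}^k\binom Nj$ be the dimension of the $k$-interaction exponential family on $N$ binary variables. For all sufficiently large $N$, we show that exactly $\lceil(2^N-1)/d\rceil$ mixture components from the closure of this family are needed to represent all distributions. This exceeds the parameter count $2^N/(d+1)$ by an exponentially large amount. The main step is to cover the vertices of the convex support by $\lceil 2^N/d\rceil$ simplex facets, the least number their cardinality allows.

## 1. Introduction

For a set $\mathcal M$ of probability distributions, let $\operatorname{Mixt}^m(\mathcal M)$ consist of the convex combinations of $m$ of its elements. Let $\mathcal P$ be the set of strictly positive distributions on $\mathcal X=\{0,1\}^N$. The *$k$-interaction family* $\mathcal E^k$ consists of those $p\in\mathcal P$ for which $\log p$ is a polynomial of degree at most $k$. Its dimension is
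$$d=\binom N1+\dots+\binom Nk .$$
A bar denotes topological closure. We study the *Carathéodory number* of this family.

**Problem 1.** Determine the least $m$ with $\operatorname{Mixt}^m(\overline{\mathcal E^k})=\overline{\mathcal P}$.

Montúfar [10] proved that the answer is $2^{N-1}$ for $k=1$, and gave the upper bound $2^{N-k-1}(1+1/(2^k-1))$, rounded up, for general $k$. Counting parameters gives the lower bound $2^N/(d+1)$. The upper bound comes from covering $\mathcal X$ by sets of the following kind.

**Definition 2** ([10]). A set $Y\subseteq\mathcal X$ is an *$S$-set* if $\overline{\mathcal E^k}$ contains all distributions supported in $Y$.

Coding theory narrows the gap. For $k\ge2$, a Hamming ball of radius $k$ is a union of two $S$-sets, namely its boundary sphere and the ball of radius $k-1$. The covering codes of Krivelevich, Sudakov and Vu [7] therefore give $m=O_k(2^N/d)$. Covering codes of fixed radius are now known to have optimal density $1+o(1)$; see Liu [8] and the independent work cited there. However, even an estimate $m=(1+o(1))2^N/d$ does not distinguish $d$ from $d+1$, and leaves an exponentially large additive error. We determine the exact value (Theorem 8):

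> *For fixed $k\ge2$ and all sufficiently large $N$, every distribution on $\{0,1\}^N$ is a mixture of $m$ elements of $\overline{\mathcal E^k}$ if and only if $m\ge(2^N-1)/d$.*

We also solve the covering problem of [10] in this range:

> *The least number of $S$-sets covering $\{0,1\}^N$ is $\lceil2^N/d\rceil$.*

An $S$-set has at most $d$ points, so such a covering wastes fewer than $d$ points in total. To obtain it, we construct $S$-sets of size $d$ in which almost all points can be moved. These fill most of $\mathcal X$ without overlap, and a structure reserved in advance takes up the remainder.

Several ingredients have precedents. Our construction is a form of facet lifting, familiar from cut polytopes [2]. The use of blocks and syndromes is standard for covering codes [1, 8]. The last step follows the absorbing method of Rödl, Ruciński and Szemerédi [12]. Boundary points have been used to bound Carathéodory numbers from below in moment problems [3].

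Section 2 fixes notation. Section 3 reduces Problem 1 to a covering problem and describes our $S$-sets. Section 4 constructs the covering. The technical proofs are in the Appendix.

## 2. Interaction Families and Facial Sets

Throughout, $k\ge2$ is fixed and $N$ is sufficiently large. Implied constants may depend on $k$. We identify $\mathcal X$ with $\mathbb F_2^N$ and binary vectors with their supports. The letters $\alpha$ and $\beta$ always denote sets of size $k$ and $k-1$, respectively.

Let $V_j$ be the space of real functions of degree at most $j$ on a given cube. On $\mathcal X$ we have $\dim V_k=d+1$. A set is *facial* if it is the zero set of a non-negative element of $V_k$. Facial sets correspond to the faces of the convex support, or marginal polytope, of $\mathcal E^k$. Every element of $\overline{\mathcal E^k}$ has the form $e^g1_Y$ with $g\in V_k$ and $Y$ facial [4, 11].

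A set $Y$ is *$j$-independent* if the restriction map $V_j\to\mathbb R^Y$ is surjective, and a *$j$-basis* if this map is bijective. The $S$-sets are exactly the $k$-independent facial sets [10, Lemma 7]. In particular they have at most $d$ points.

**Lemma 3.** *Let $Y$ be a subset of a product of two cubes. Suppose that its fibre over each point $x$ of the first cube is a $(j-|x|)$-basis if $|x|\le j$, and is empty otherwise. Then $Y$ is a $j$-basis.*

*Proof.* The space $V_j$ is the direct sum of the spaces $x^\gamma V_{j-|\gamma|}$, where $x^\gamma=\prod_{i\in\gamma}x_i$ and the second factor refers to the second cube. The restriction map is block triangular with respect to inclusion, with invertible diagonal blocks. ∎

We use BCH codes in the following form [9]. There is a linear map from $\mathbb F_2^v$ to a space with at most $(2v)^j$ elements which is injective on the vectors of weight at most $j$.

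## 3. $S$-sets of Maximal Cardinality

**Lemma 4.**

1. *If $\operatorname{Mixt}^m(\overline{\mathcal E^k})=\overline{\mathcal P}$, then $md\ge2^N-1$.*
2. *If the complement of every $(d+1)$-element subset of $\mathcal X$ can be covered by $m-1$ $S$-sets, then $\operatorname{Mixt}^m(\overline{\mathcal E^k})=\overline{\mathcal P}$.*

*Proof.* 1. Every non-negative function vanishing at $0$ is a sum of at most $m$ functions $e^g1_Y$ with $Y\ne\mathcal X$ facial. For these sets, $\dim V_k|_Y\le d$. So an orthant of dimension $2^N-1$ is covered by finitely many smooth images of spaces of dimension at most $md$.

2. Let $p\in\mathcal P$. The polyhedron $\{g\in V_k:g\le\log p\}$ is non-empty and contains no line, so it has a vertex $g$. The function $p-e^g$ is non-negative and has at least $d+1$ zeros. It is therefore a sum of $m-1$ non-negative functions supported in $S$-sets. Hence $p\in\operatorname{Mixt}^m(\overline{\mathcal E^k})$, and this set is closed. ∎

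We call an $S$-set with $d$ points a *tile*. Tiles correspond to simplex facets of the convex support. Translations and coordinate permutations map tiles to tiles.

**Example 5.** We define a polynomial $b(v,s)$ of total degree $k$, for integers $v\ge0$. For even $k$ the variable $s$ is absent (it ranges over a one-point cube), and $b=\binom{v-1}k$ is the polynomial of the Bonferroni inequalities. For odd $k$ let $s\in\{0,1\}^3$, put $C_v=\binom k2\binom vk$, and set
$$b(v,s)=s_1\binom{v+s_2+s_3-1}{k-1}+\binom v{k-1}\big((k-1)(2-|s|)-s_1\big)+C_v .$$
Its values are as follows.

| $s$ | $b(v,s)$ | zeros |
|---|---|---|
| $000$ | $(2k-2)\binom v{k-1}+C_v$ | $v\le k-2$ |
| $010,\ 001$ | $(k-1)\binom v{k-1}+C_v$ | $v\le k-2$ |
| $100$ | $\binom{v-1}{k-1}+(k-2)\binom v{k-1}+C_v$ | $1\le v\le k-2$ |
| $110,\ 101,\ 011$ | $C_v$ | $v\le k-1$ |
| $111$ | $\binom v{k-2}\binom{v-k+1}2$ | $v\le k,\ v\ne k-2$ |

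For both parities $b\ge0$. The zero set of $b(v,\cdot)$ is a $k$-basis with one point removed for $v=0$, a $(k-v)$-basis for $1\le v\le k$, and empty for $v>k$. By Lemma 3, the same holds for $(u,s)\mapsto b(v+|u|,s)$, where $u$ ranges over any cube. Taking $v=0$ gives a tile.

The next proposition deforms this example into a large family of tiles. Put $M=\lceil2^{\sqrt{\log N}}\rceil$. Thus $M=N^{o(1)}$, and $M$ exceeds every fixed power of $\log N$.

**Proposition 6.** *Let $1\le\ell\le M$. There exist*

- *a splitting $(x,y,z)$ of the coordinates, with $x\in\{0,1\}^n$, $n=N-N^{o(1)}$, and $z\in\{0,1\}^\ell$;*
- *an integer $0\le\vartheta<k$ and a set $R_0\subseteq\mathcal X$;*
- *a set $\Omega$ of $y$-coordinates with integer marks $j(\omega)\in[-M,M]$, each non-zero mark occurring exactly once,*

*with the following property. Let $G_a(\beta)$, for $a\in[\ell]$ and $\beta\subseteq[n]$, be non-zero integers in $[-M,M]$ which are distinct for each fixed $\beta$. Then the following points form a tile:*

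**(a)** *for every $\alpha\subseteq[n]$, the point $(\alpha,0,z)$ in which $z_a=1$ exactly when $\sum_{\beta\subset\alpha}G_a(\beta)\le\vartheta$;*

**(b)** *for every $\beta\subseteq[n]$ and $\omega\in\Omega$, the one or two points $(\beta,e_\omega,z)$ with $z_a=1$ whenever $G_a(\beta)<j(\omega)$, and $z_a=0$ whenever $G_a(\beta)>j(\omega)$;*

**(c)** *the points of $R_0$.*

*Moreover:*

**(i)** *every point of $R_0$ has $|x|<k$, and has $|z|\le k$ or $|z|\ge\ell-1$;*

**(ii)** *two points of the tile with the same $(x,y)$ are at distance at most $2k$;*

**(iii)** *the set $\mathcal Y$ of $y$-parts occurring in (b) and (c) has size $N^{o(1)}$, and some linear map $\chi$ into $\mathbb F_2^{k+4}$ has no zero on $\mathcal Y$.*

*Proof.* See the Appendix. ∎

A few of these tiles together can take up one freely chosen point of a subcube.

**Lemma 7.** *Let $J$ be a non-empty set of at most $\log^6N$ coordinates. There is a set $K\subseteq\mathcal X$ of size $(|J|+1)d-1$ such that, for every $p\in\mathbb F_2^J$, the set $K\cup\{p\}$ can be covered by $|J|+1$ tiles.*

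*Proof.* See the Appendix. ∎

We call a translate $K+v$ an *absorber* for the subcube $\mathbb F_2^J+v$.

## 4. Mixtures of Interaction Models

**Theorem 8.** *For every $k\ge2$ there is an $N_0(k)$ such that, for all $N\ge N_0(k)$,*
$$\operatorname{Mixt}^m(\overline{\mathcal E^k})=\overline{\mathcal P}\quad\Longleftrightarrow\quad m\ge\frac{2^N-1}{d}.$$
*The least number of $S$-sets covering $\mathcal X$ is $\lceil2^N/d\rceil$. The least $m$ with $\operatorname{Mixt}^m(\mathcal E^k)=\mathcal P$ is $\lceil(2^N-1)/d\rceil$, except that it may be larger by one when $d$ divides $2^N-1$.*

We deduce this from a covering theorem.

**Theorem 9.** *Let $N\ge N_0(k)$, and let $B\subseteq\mathcal X$ with $|B|\le d+1$. Then $\mathcal X\setminus B$ can be covered by $\lceil(2^N-|B|)/d\rceil$ tiles.*

*Proof of Theorem 8.* The first assertion follows from Lemma 4 and Theorem 9 with $|B|=d+1$. The second follows by taking $B=\emptyset$. For the third, [10, Lemma 4] states that $\operatorname{Mixt}^m(\mathcal E^k)=\mathcal P$ whenever $m$ $S$-sets cover $\mathcal X$. Conversely, this equality implies the one for the closures. Finally, the two ceilings agree unless $d\mid 2^N-1$. ∎

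**Remark 10.** The Carathéodory number exceeds $2^N/(d+1)$ by $(1+o(1))(k!)^2\,2^N/N^{2k}$. For $k=2$, the vertices of the cut polytope of $K_{N+1}$ are covered by $\lceil2^N/\binom{N+1}2\rceil$ simplex facets.

The covering statement needs some restriction on $N$, since three $S$-sets are required for $N=4$ and $k=2$ [10, Example 9]. Our proof gives a very large $N_0(k)$, which we do not estimate.

The rest of this section proves Theorem 9.

### 4.1. Tiles with prescribed syndromes

Apply Proposition 6 with $\ell=(2k+3)\lceil\log^2N\rceil\lceil\log^3N\rceil$. Split the $z$-coordinates into $\lceil\log^3N\rceil$ *groups*, each consisting of $\lceil\log^2N\rceil$ *strings* of $2k+3$ coordinates. Let $\mathcal T\subseteq\mathcal X$ be the span of the indicator vectors of the strings, and let $J_0$ be the set of their first coordinates. Put
$$\mathcal L=\{(x,y,z):|x|<k,\ y\in\mathcal Y,\ |z|\le k+1\},\qquad|\mathcal L|\le N^{k-1+o(1)}.$$

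Fix a tile $F^\circ$. For each coordinate $i\notin J_0$, fix an absorber $K_i$ for $\mathbb F_2^{J_0\cup\{i\}}$.

We may assume that no two points of $K_i$ are congruent modulo $\mathcal T$. To see this, permute the coordinates outside $J_0\cup\{i\}$ at random. A non-zero vector can land in $\mathcal T$ only if it has at least $2k+1$ ones on these coordinates and all of them move to $z$-coordinates. This has probability at most $N^{-2k-1+o(1)}$, while $|K_i|^2\le N^{2k+o(1)}$. The same argument applies to $F^\circ$. It also applies to $B$, because Theorem 9 is invariant under coordinate permutations.

**Blocks.** Let $S=(\mathbb F_2^{k+4})^{k+2}$, and let $E$ be a binary vector space of largest size subject to $|S||E|\le d/2$. Let $L$ be a large constant power of two, and let $q$ be the power of two with $Lq\le n<2Lq$. Split $[n]$ into *full blocks* of size $q$ and one smaller, possibly empty, block.

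The *type* of $\alpha\subseteq[n]$ is the list of its intersection sizes with the blocks. Call $\alpha$ *transversal* if it meets $k$ full blocks, and *irregular* otherwise. A map from $k$-sets to a binary vector space is *piecewise affine* if on each type it has the form
$$\alpha\mapsto g+\sum_{i\in\alpha}g_i,$$
with coefficients depending on the type. When $k=2$, we also require $g=0$ on types lying within one block.

There is a piecewise affine map $\phi_0$ into $E$ which is injective on the irregular sets. Indeed, there are $O(L^{k-1})$ irregular types, each involving at most $kq$ coordinates. Recording the type and a BCH syndrome requires a space of size $O(L^{k-1}q^k)=O(N^k/L)$. This fits into a coset of a hyperplane of $E$ if $L$ is large.

For $k=2$, the pairs within blocks need separate treatment. Label $[n]$ by distinct elements of $\mathbb F_{2Lq}$ so that each block lies in a coset of one additive subgroup of size $q$. On these pairs, $\{i,j\}\mapsto(i+j,i^3+j^3)$ is injective and takes values in a space of size $2Lq^2$. Place this space in a hyperplane of $E$, and the other irregular sets outside that hyperplane.

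Let $\tau$ be the number of transversal sets. Then $\tau\ge\binom nk-|E|\ge d/2$.

**The syndrome map.** Consider the binary vector space
$$\Gamma=S\oplus E\oplus W\oplus H_1\oplus\dots\oplus H_{6k+5},\qquad N^{3k+2}\le|W|<2N^{3k+2},\quad H_j=\mathbb F_q^k.$$
Its dimension is $O(\log N)$. Define a linear map $\pi:\mathcal X\to\Gamma$, vanishing on $\mathcal T$, by its components.

- The $S$-component is $(\chi(y),\dots,\chi(y))$ plus a linear function of $z$. This function sends the first two coordinates of each string to a common unit vector and the others to zero. Every unit vector of $S$ is used in every group.
- The $E$-component is a BCH syndrome of $x$ for weight $k-1$, plus a uniformly random linear function of $(y,z)$ modulo $\mathcal T$.
- The remaining components form an independent, uniformly random linear function on $\mathcal X/\mathcal T$.

With probability $1-o(1)$ the following hold, and we fix such a $\pi$.

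**(P1)** In each group, the images of the first coordinates of the strings span $\Gamma$.

**(P2)** On $\mathcal L$, the $S$-component has no zero and the $E$-component is injective.

**(P3)** The $W$-component is injective on $B$, on $F^\circ$, and on each $K_i$.

For (P1), a fixed non-zero functional annihilates the images from a given group with probability at most $2^{-\log^2N}$, and there are $N^{O(1)}$ functionals.

For (P2), the two summands of the $S$-component have weights at least $k+2$ and at most $k+1$. Points of $\mathcal L$ with equal $(y,z)$ are separated by the BCH syndrome. There are $N^{o(1)}$ non-zero differences of $(y,z)$-parts, and none lies in $\mathcal T$. Each is mapped into the range of the BCH syndrome with probability $O(1/N)$.

Property (P3) follows from a union bound over $N^{2k+1+o(1)}$ differences.

A *test* is the indicator of a condition $\sum_{\beta\subset\alpha}h(\beta)=0$, where $h$ takes **non-zero** integer values of absolute value at most $k^{4k+2}$.

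**Lemma 11.** *Every piecewise affine function with values in $\mathbb F_2$ is a sum of $O(\log N)$ tests.*

*Proof.* See the Appendix. ∎

**Lemma 12.** *For every piecewise affine map $\phi$ into $\Gamma$, there is a tile consisting of points $p_\alpha$, $\alpha\subseteq[n]$, with $\pi(p_\alpha)=\phi(\alpha)$, and of further points which $\pi$ maps injectively into $\pi(\mathcal L)$.*

*Proof.* By Lemma 11, $\phi(\alpha)-\pi(\alpha,0,0)$ is a sum of $O(\log^2N)$ terms, each a test multiplied by a vector $g\in\Gamma$. Give each term its own group. By (P1), we can assign its test to strings of that group whose first coordinates have images summing to $g$. Assign $h\equiv1$ to all other strings.

Let $h_i$ be the function assigned to string $i$. Choose distinct primes $p_i>k^{4k+2}$ of size $(\log N)^{O(1)}$. For the $j$-th coordinate of string $i$ put
$$G_{(i,j)}(\beta)=10k^2p_ih_i(\beta)+2j-3.$$
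These numbers are odd. For fixed $\beta$ the products $p_ih_i(\beta)$ are distinct, so different strings occupy disjoint intervals of values. Thus Proposition 6 applies.

Consider the point (a) belonging to $\alpha$. If $\sum_{\beta\subset\alpha}h_i(\beta)\ne0$, string $i$ is constant and contributes nothing to $\pi$. If this sum vanishes, then $\sum_{\beta\subset\alpha}G_{(i,j)}(\beta)=k(2j-3)$, and only the first coordinate of the string equals one. Hence the point has image $\phi(\alpha)$.

At a point (b), at most one string is non-constant. Together with (i), this shows that all points (b) and (c) are congruent modulo $\mathcal T$ to points of $\mathcal L$. They are pairwise incongruent by (ii). Now use (P2). ∎

Let $\mathcal R\subseteq\Gamma$ be the union of $\pi(\mathcal L)$ and the $\phi_0$-images of the irregular sets. By (P2), $\mathcal R$ projects injectively to $S\oplus E$. Also
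$$|\mathcal R|\le d-\tau+|\mathcal L|.\tag{1}$$

### 4.2. Packing most of the sample space

Let $\Gamma_j=S\oplus E\oplus W\oplus H_1\oplus\dots\oplus H_j$, and let $\pi_j:\mathcal X\to\Gamma_j$ be the corresponding part of $\pi$. Put $C=\ker\pi_0$.

Reserve $B$, one translate of $F^\circ$, and $2d$ translates of each $K_i$, so that their $\pi_0$-images are pairwise disjoint. A greedy choice works, because at most $N^{3k+1+o(1)}<|\Gamma_0|$ shifts in $\Gamma_0$ are forbidden at each step. Let $A\subseteq\Gamma_0$ be the union of these images, so that $|A|\le N^{2k+1+o(1)}$. The number of reserved absorbers is $\sigma=2d(N-|J_0|)$.

Define integers $\nu$ and $1\le r\le d$ by
$$|\Gamma_0|-|A|-\nu d=\sigma+r-d-|B|.\tag{2}$$
The right side is at least $d$, and $0\le\nu\le|W|/2$.

For $w\in W$, call the projection of $w+\mathcal R$ to $\Gamma_0$ an *envelope*. The envelopes are pairwise disjoint, so at most $|A|$ of them meet $A$. Select $\nu$ envelopes avoiding $A$.

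We place disjoint tiles in $6k+5$ rounds, using up the selected envelopes. After round $j$, the covered set will be a union of fibres of $\pi_j$ which avoids the preimages of $A$ and of the unused selected envelopes. If $\nu_j$ of these envelopes remain, it will contain exactly $(\nu-\nu_j)d|C|$ points. Initially $\nu_0=\nu$.

Before round $j$, call an element of $\Gamma_{j-1}$ *free* if its fibre is uncovered and it lies over neither $A$ nor an unused selected envelope. By (1) and (2), the number of free elements is
$$q^{k(j-1)}\big(|\Gamma_0|-|A|-\nu d+\nu_{j-1}(d-|\mathcal R|)\big)\ \ge\ q^{k(j-1)}\big(\tau+\nu_{j-1}(\tau-|\mathcal L|)\big).$$
This is at least $q^{k(j-1)}n_j\tau$, where $n_j=\lceil\nu_{j-1}(1-|\mathcal L|/\tau)\rceil\le\nu_{j-1}$.

Take $n_j$ unused selected envelopes. For each corresponding $w$, consider all $c\in w+H_1+\dots+H_j$. There are $\tau/q^k$ transversal types, so each pair consisting of such a $c$ and a transversal type can be given its own free element $v$.

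For a given $c$, let $\phi=\phi_0$ on the irregular sets. On each transversal type let
$$\phi(\alpha)=v-c+\iota_j(\alpha),$$
where $\iota_j(\alpha)\in H_j$ lists the positions of the elements of $\alpha$ within their blocks. This map is piecewise affine. Translate the tile of Lemma 12 by all vectors of $\pi_j^{-1}(c)$.

Under $\pi_j$, the points of a transversal type in such a translate map bijectively onto $v+H_j$. The non-transversal points map injectively into the projection of $c+\mathcal R$ to $\Gamma_j$. These projections lie over the envelopes being used. They are disjoint for distinct $c$, since $\mathcal R$ projects injectively to $S\oplus E$.

Consequently the new tiles are disjoint from each other and from the earlier ones. They cover whole fibres of $\pi_j$, and each envelope accounts for $|C|$ tiles. This preserves the stated properties.

Finally, $\nu_j\le\nu_{j-1}|\mathcal L|/\tau\le\nu_{j-1}N^{-1/2}$. Hence $\nu_{6k+5}=0$.

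### 4.3. Absorbing the remainder

Take all $C$-translates of the reserved absorbers. By (P3), these are $\sigma|C|$ pairwise disjoint sets. Let $U$ be the set of points belonging neither to them nor to the tiles placed so far. It is a union of cosets of $\ker\pi$, and (2) gives $|U|=(\sigma+r)|C|$.

The $C$-translates of the reserved copy of $F^\circ$ are disjoint subsets of $U\setminus B$. Add
$$\rho=\lceil(r|C|-|B|)/d\rceil\le|C|$$
of them to the packing. The uncovered part $U'$ of $U\setminus B$ then satisfies $|U'|\le\sigma|C|$. We match its points to distinct absorbers.

Call the cosets of $\mathbb F_2^{J_0}$ *columns*. They form a cube of dimension $N'=N-|J_0|$. By (P1), every coset of $\ker\pi$ is equally distributed over the columns.

Put $\eta=|C|/2^{N'}$. Each column contains $(\sigma+r)\eta$ points of $U$. Since $U\setminus U'$ lies in at most $2d+1$ cosets of $C$, each column contains between $(\sigma-2d)\eta$ and $(\sigma+d)\eta$ points of $U'$. The subcube of an absorber consists of two adjacent columns, and every such pair has exactly $4d\eta$ absorbers.

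Let $\mathcal S$ be a set of columns, with $\partial$ edges leaving it. The number of absorbers available to these columns is
$$2d\eta\,(N'|\mathcal S|+\partial)=\sigma\eta|\mathcal S|+2d\eta\,\partial.$$
The bounds for single columns, together with $|U'|\le\sigma|C|$, show that $\mathcal S$ contains at most
$$\sigma\eta|\mathcal S|+2d\eta\min\{|\mathcal S|,|\mathcal S^c|\}$$
points of $U'$. The edge-isoperimetric inequality for the cube [6] gives $\partial\ge\min\{|\mathcal S|,|\mathcal S^c|\}$. Hall's theorem [5] therefore provides the matching.

Cover each absorber $K$, together with its matched point if it has one, by $(|K|+1)/d$ tiles. Now $\mathcal X\setminus B$ is covered. The total number of tiles, multiplied by $d$, is
$$2^N-|U|+\sigma|C|+\rho d=2^N-r|C|+\rho d<2^N-|B|+d.$$
This proves Theorem 9. ∎

## Appendix

Auxiliary notation is local to each proof.

### Proof of Proposition 6

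We add terms to the polynomial $b$ of Example 5. Their coefficients encode the array $G$. A family of extra variables, the *ruler*, supplies exactly the zeros needed to determine these coefficients.

**1. Supporting functions.** As a polynomial in $v$, $b$ has leading term $cv^k$, with $c>0$ independent of $s$. Let $\Sigma=\{100,010,110,011\}$ for odd $k$, and let $\Sigma$ be the one-point cube for even $k$. For large $v_0$, let $\Lambda_{v_0}(v,s)$ be the affine function agreeing with $b$ on the affine basis
$$(\{v_0\}\times\Sigma)\cup\{(v_0-1,0)\}.$$
Its slope in $v$ is $(1+o(1))kcv_0^{k-1}$. Its slope in each $s_i$ is $-(k-1+o(1))\binom{v_0}{k-1}$.

We claim that $b>\Lambda_{v_0}$ at all other points with $0\le v\le v_0$. For bounded $v$ this holds because $\Lambda_{v_0}\to-\infty$. Beyond a constant, each $b(\cdot,s)$ is strictly convex, which settles even $k$.

For odd $k$ and fixed $j$, expanding the binomial coefficients at $v_0$ gives
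$$\frac{(b-\Lambda_{v_0})(v_0-j,s)}{\binom{v_0}{k-2}}\longrightarrow(1-s_1)(1-s_2)+s_1s_3+j\big((k-1)|s|-1\big)+\binom k2\binom j2.$$
For $j=0,1$ the limit is positive except at the five interpolation points. It strictly increases from $j=1$ to $j=2$. Convexity now proves the claim.

**2. Parameters.** Put $t=M^2$, $T=M^5$, $v_1=k-1+T$ and $P=kcT^{k-1}$. For $0\le j<t$ let
$$\psi_j=b(k+T+j+1,0)-b(k+T+j,0),\qquad\Delta=\psi_{t-1}-\psi_0.$$
Uniformly in $j$, we have $\psi_j\sim P$ and $\psi_{j+1}-\psi_j\sim k(k-1)cT^{k-2}$. Hence
$$(\psi_j-\psi_0)/\Delta=j/t+o(1),\qquad P/\Delta=\Theta(M^3).$$

Let $\mu\sim P$ be the slope in $v$ of $\Lambda_{v_1+t}$, and put $\lambda^*=(\psi_0-(k-2)\mu)/2$. We can choose $k+1\le j_0\le t-\ell-2$ and integers $m_0$ and $0\le\vartheta<k$ such that
$$(\psi_{j_0}-k\lambda^*)/\Delta=km_0+\vartheta+\tfrac12+o(1).\tag{3}$$
For $k=2$ this gives $m_0=0$. For $k\ge3$ the numerator is asymptotic to $\binom{k-1}2P$, so $m_0$ is positive and of order $M^3$. In both cases $\lambda^*+\Delta m_0\sim P/k$.

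Put $m_1=m_0+2t$. The ruler has one variable for each mark $1-m_1,\dots,m_1$, and a second variable with mark $0$. Join two ruler variables if their marks sum to $0$ or $1$. The resulting graph is the path $0,1,-1,2,-2,\dots,m_1$, with the second zero joined to $0$ and $1$. It is connected, contains a triangle, and has as many edges as vertices.

The other variables are $u\in\{0,1\}^T$, $\zeta\in\{0,1\}^t$, $s$, and $x\in\{0,1\}^n$, where $n$ makes the total equal to $N$. Write $\tilde x$ for $x$ together with the ruler variables. The vector $\zeta$ consists of $j_0$ *low* coordinates, the $\ell$ coordinates $z$, and the remaining *high* coordinates.

For $\beta\subseteq[n]$, give each coordinate $a$ of $\zeta$ a mark $m_{\beta,a}$:

- the low coordinates receive $m_0-M-j_0,\dots,m_0-M-1$, in a fixed order;
- the coordinate $z_a$ receives $m_0+G_a(\beta)$;
- the high coordinates receive $m_0+M+1,m_0+M+2,\dots$, in a fixed order.

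These are distinct non-zero marks of the ruler. Let $r_{\beta,a}$ be the number of coordinates with a smaller mark than $a$.

**3. The polynomial.** Now let $\alpha$ and $\beta$ range over subsets of the coordinates of $\tilde x$. Put
$$\lambda_{\beta,a}=\begin{cases}\psi_{r_{\beta,a}}-(k-1)(\lambda^*+\Delta m_{\beta,a})&\text{if }\beta\subseteq[n],\\ \lambda^*+\Delta m&\text{if $\beta$ has exactly one ruler variable, of mark }m,\\ \mu&\text{otherwise.}\end{cases}$$
Call $\beta$ *active* in the first two cases. For active $\beta$ we have $-O(P)\le\lambda_{\beta,a}\le P/k+o(P)$. Define
$$g_\beta=\begin{cases}-\Lambda_{v_1}(k-1+|u|,s)-\sum_a\lambda_{\beta,a}\zeta_a&\text{if $\beta$ is active,}\\ -\Lambda_{v_1+t}(k-1+|u|+|\zeta|,s)&\text{otherwise,}\end{cases}$$
and
$$f=b(|\tilde x|+|u|+|\zeta|,s)+\sum_\beta\tilde x^\beta g_\beta+\sum_\alpha c_\alpha\tilde x^\alpha.$$
The constant $c_\alpha$ is chosen so that $f$ has minimum zero on the fibre $\tilde x=\alpha$. Then $f\in V_k$. We determine its zeros fibre by fibre.

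**4. Fibres of weight less than $k$.** For $|\tilde x|\le k-2$, the function $f$ is non-negative and its zeros are those of Example 5. They satisfy $|u|+|\zeta|\le k$.

Over an inactive $\beta$, Step 1 shows that $f\ge0$ and that its zeros form an affine basis of the $(u,\zeta,s)$-cube. At each zero, at most one coordinate of $(u,\zeta)$ vanishes.

Over an active $\beta$,
$$f=(b-\Lambda_{v_1})(k-1+|u|+|\zeta|,s)+\sum_a\big((1+o(1))P-\lambda_{\beta,a}\big)\zeta_a.$$
The first term is at least $-O(t^2T^{k-2})=-o(P)$. Each coefficient in the sum is at least $P/2-o(P)$. So $f>0$ when $\zeta\ne0$. For $\zeta=0$, Step 1 shows that $f\ge0$ and that its zeros form an affine basis of the $(u,s)$-cube, with $|u|\ge T-1$.

**5. Fibres of weight $k$.** Switching on a coordinate of $u$ changes $f$ by at most $(1-k+o(1))P<0$. When $u=\mathbf1$, switching on a coordinate of $s$ changes $f$ by $((k-1)^2+o(1))\binom T{k-1}>0$. Thus the zeros over $\alpha$ have $u=\mathbf1$ and $s=0$. Their $\zeta$-parts are the minimizers of
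$$\sum_{j<|\zeta|}\psi_j-\sum_a\lambda_{\alpha,a}\zeta_a,\qquad\text{where }\lambda_{\alpha,a}=\sum_{\beta\subset\alpha}\lambda_{\beta,a}.$$
They are found by sorting the $\lambda_{\alpha,a}$ in decreasing order and comparing them with $\psi_0<\psi_1<\cdots$. There are four cases, according to the number of ruler variables in $\alpha$.

*At least three.* Here $\lambda_{\alpha,a}=k\mu>\psi_{t-1}$, so $\zeta=\mathbf1$.

*Two, with marks $m,m'$.* Here $\lambda_{\alpha,a}=\psi_0+\Delta(m+m')$. The minimizers are:

- $\zeta=0$, if $m+m'<0$;
- all $\zeta$ with $|\zeta|\le1$, if $m+m'=0$;
- all $\zeta$ with $|\zeta|\ge t-1$, if $m+m'=1$;
- $\zeta=\mathbf1$, if $m+m'>1$.

*One, with mark $m$.* Let $\beta=\alpha\cap[n]$. Then
$$\lambda_{\alpha,a}=\psi_{r_{\beta,a}}+(k-1)\Delta(m-m_{\beta,a}).$$
These numbers strictly decrease as $m_{\beta,a}$ increases, because $\psi_{j+1}-\psi_j<\Delta$. Hence $\zeta_a=1$ if $m_{\beta,a}<m$, and $\zeta_a=0$ if $m_{\beta,a}>m$. Both values occur in case of equality.

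*None.* By (3),
$$\lambda_{\alpha,a}-\psi_{j_0}=\sum_{\beta\subset\alpha}(\psi_{r_{\beta,a}}-\psi_{j_0})+(k-1)\Delta\Big(\vartheta+\tfrac12-\sum_{\beta\subset\alpha}(m_{\beta,a}-m_0)+o(1)\Big).$$
The first sum has absolute value at most $k\Delta$. So $\lambda_{\alpha,a}>\psi_{t-1}$ for low coordinates and $\lambda_{\alpha,a}<\psi_0$ for high ones. These coordinates equal $1$ and $0$, respectively.

For the coordinates of $z$, all relevant indices of $\psi$ lie in $[j_0,j_0+\ell)$, where $\psi_j=\psi_{j_0}+o(\Delta)$. The minimizer is therefore unique, and $z_a=1$ exactly when $\sum_{\beta\subset\alpha}G_a(\beta)\le\vartheta$.

**6. Fibres of weight $w>k$.** Put $\xi=|u|/T\in[0,1]$. Uniformly,
$$g_\beta=cT^k(k-1-k\xi+o(1)),\qquad c_\alpha=cT^k(k-1+o(1)).$$
Since $b\ge0$,
$$\frac f{cT^k}\ge(k-1-o(1))\binom wk-(1+o(1))\binom w{k-1}.$$
Unless $(k,w)=(2,3)$, we have $\binom w{k-1}\le\frac34(k-1)\binom wk$, and so $f>0$. In the remaining case, $f/(cT^2)=\xi^2-6\xi+6+o(1)>0$.

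**7. The zero set is a tile.** We have shown that $f\ge0$, so its zero set is facial. Let $\mathcal G$ be the space of functions
$$\sum_\beta\tilde x^\beta g'_\beta+\sum_\alpha c'_\alpha\tilde x^\alpha,$$
with $g'_\beta$ affine in $(u,\zeta,s)$. We claim that restriction of $\mathcal G$ to the zeros with $|\tilde x|\in\{k-1,k\}$ is bijective.

First count these zeros. The fibre over an active $\beta$ has $t$ zeros fewer than an affine basis of the $(u,\zeta,s)$-cube. Fibres of weight $k$ with more than one zero make up this deficit exactly:

- For each $(k-2)$-subset of $[n]$, every edge of the ruler graph gives $t$ additional zeros. There are as many edges as ruler variables.
- For each $\beta\subseteq[n]$, each of the $t$ marks $m_{\beta,a}$ gives one additional zero.

So the number of zeros under consideration equals $\dim\mathcal G$.

Suppose an element of $\mathcal G$ vanishes on all of them. By Step 4, $g'_\beta=0$ for inactive $\beta$, and $g'_\beta=\sum_a\eta_{\beta,a}\zeta_a$ for active $\beta$. Two zeros over $\alpha$ that differ only in $\zeta_a$ give $\sum_{\beta\subset\alpha}\eta_{\beta,a}=0$, where inactive sets contribute zero.

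For a $(k-2)$-set $\gamma\subseteq[n]$ and an edge $\omega\omega'$ of the ruler graph, this reads $\eta_{\gamma\cup\omega,a}+\eta_{\gamma\cup\omega',a}=0$. The graph is connected and has an odd cycle, so all these coefficients vanish. For $\beta\subseteq[n]$, the two zeros at mark $m_{\beta,a}$ now give $\eta_{\beta,a}=0$. Finally all $c'_\alpha$ vanish. This proves the claim.

The space $\mathcal G$ vanishes on the fibres of weight at most $k-2$. By Example 5 and the triangular argument of Lemma 3, the whole zero set is $k$-independent and has $\dim V_k-1=d$ points.

**8. The remaining assertions.** Let $y$ collect the ruler variables, $u$, $s$, and the low and high coordinates. Translate $y$ so that its common value at the zeros over the sets $\alpha\subseteq[n]$ becomes $0$. Let $\Omega$ consist of the ruler variables with marks in $[m_0-M,m_0+M]$, and subtract $m_0$ from these marks.

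Step 5 gives the points (a) and (b). The other zeros do not depend on $G$, and they form $R_0$. Properties (i) and (ii) follow from Steps 4 and 5.

For (iii), consider a zero before the translation. Its ruler part has weight at most $k$. The vector $u$ has at most $k$ ones or at most one zero. The low and high coordinates together satisfy the same condition or form an initial segment in their fixed order. Thus $|\mathcal Y|\le M^{O(1)}$.

Let $\chi$ record the parity of the ruler part, $k+1$ low coordinates and two high coordinates. Every point (b) or (c) has exactly one ruler variable equal to one, or has $|\zeta|\le k$, or has $|\zeta|\ge t-1$. In each case $\chi$ distinguishes it from the points (a). ∎

### Proof of Lemma 7

We use one tile with a movable point, and $|J|$ further tiles that compensate for the side effects of moving it.

Apply Proposition 6 with $\ell=|J|+6k+2$. Identify $J$ with the coordinates of $z$ other than the first and last $3k+1$. Fix $\alpha^*\subseteq[n]$, with $(k-1)$-subsets $\beta_1,\dots,\beta_k$. For $\epsilon\in\{0,1,2\}^J$, extended by zero, put
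$$G_a(\beta_1)=3(k-1)a+\vartheta+\epsilon_a,\qquad G_a(\beta_i)=-3a\quad(i\ge2),$$
and $G_a(\beta)=M-a$ for all other $\beta$. Call the resulting tile $F_\epsilon$.

Its point (a) over $\alpha^*$, denoted $p_\epsilon$, has $z_a=1$ exactly when $\epsilon_a=0$. All its other points (a) have $z=0$.

Increase one $\epsilon_a$ by one, so that $G_a(\beta_1)$ passes from the mark of $\omega$ to the mark of $\omega'$. Apart from a possible move of $p_\epsilon$, exactly one point changes. The change occurs in a three-dimensional subcube $Q$ with coordinates $(y_\omega,y_{\omega'},z_a)$. There $101$ is replaced by $010$, while $100$ and $011$ remain.

On $Q$, the first $3k+1$ coordinates of $z$ equal one and the last $3k+1$ equal zero. At points (b) with $\beta\ne\beta_1$, the support of $z$ is a final segment. Together with (i), this shows that only $p_\epsilon$ and the $N^{o(1)}$ points (b) over $\beta_1$ can lie within distance $2k$ of $Q$. In particular, none of these tiles contains $001$ or $110$ in $Q$.

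For $\epsilon\in\{0,1\}^J$, the tile $F_\epsilon$ therefore consists of

- a fixed set $F^*$ of size $d-1-|J|$;
- the point $p_\epsilon$, which ranges over a translate of $\mathbb F_2^J$;
- for each $a\in J$, one point of the pair $P_a=\{101,010\}$ in a subcube $Q_a$.

Increasing an $\epsilon_a$ from $1$ to $2$ does not move $p_\epsilon$. This gives two tiles that differ in a single point. For each $a\in J$, map such a pair of tiles by an automorphism of $\mathcal X$ that takes its subcube to $Q_a$, its exchanged points to $P_a$, and its other two points in that subcube to $\{001,110\}$. This is possible because the stabilizer of a vertex of the three-dimensional cube permutes the three antipodal pairs not containing it transitively.

Choose the bijection between the other $N-3$ coordinates uniformly at random, independently for each $a$. Let $D_a$ be the common part of the two image tiles. It has $d-1$ points, and adding either point of $P_a$ gives a tile.

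We claim that $F^*$, the $P_a$ and the $D_a$ are pairwise disjoint with probability $1-o(1)$. The points $001$ and $110$ of the cubes $Q_a$ are all distinct, and they avoid $F^*$ and all the pairs $P_a$. Any other point of $D_a$ has some distance $1\le i\le N^{o(1)}$ from $Q_a$, and is uniformly distributed over $\binom{N-3}i$ positions.

The expected number of collisions involving a point with $i>2k$ is at most $N^{2k+o(1)}\cdot O(N^{-2k-1})=o(1)$. There are only $N^{o(1)}$ random points with $i\le2k$, and only $N^{o(1)}$ non-random points within their reach. Each remaining collision has probability $O(1/N)$. This proves the claim.

Fix a disjoint outcome, and let $K$ be the union of these sets. Then $|K|=(|J|+1)d-1$. The set $K\cup\{p_\epsilon\}$ is covered by $F_\epsilon$ and by the sets $D_a$, each completed with the point of $P_a$ that $F_\epsilon$ omits. A translation finishes the proof. ∎

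### Proof of Lemma 11

There are $O(1)$ types. On a given type, split each block it meets according to the value of $g_i$, and put all other coordinates into one further part. This gives a partition $[n]=A_0\cup\dots\cup A_{2k}$, with empty parts allowed.

The function restricted to this type, and extended by zero, is a sum of $O(1)$ indicators of conditions
$$|\alpha\cap A_i|=m_i\quad(0\le i\le2k),\qquad\text{where }\sum_im_i=k.$$
For $k=2$, the definition of a piecewise affine map excludes the conditions with some $m_i=k$.

If no $m_i$ equals $k$, put
$$h(\beta)=\sum_ik^{2i}\big(k|\beta\cap A_i|-(k-1)m_i\big).$$
Each bracket has absolute value less than $k^2$, so $h(\beta)=0$ would force all brackets to vanish. This is impossible, because some $m_i$ is not divisible by $k$. Moreover,
$$\sum_{\beta\subset\alpha}h(\beta)=k(k-1)\sum_ik^{2i}\big(|\alpha\cap A_i|-m_i\big),$$
which vanishes exactly under the given condition. So its indicator is a test.

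It remains to treat the condition $\alpha\subseteq A_i$ for $k\ge3$. Label $[n]$ by distinct binary words of length $O(\log N)$. Let $n_r(\beta)$ count the elements of $\beta$ whose $r$-th digit is one. For $1\le j<k$ put
$$h_{r,j}(\beta)=\begin{cases}kn_r(\beta)-(k-1)j&\text{if $\beta\subseteq A_i$ and its elements share their first $r-1$ digits,}\\ k^3&\text{otherwise.}\end{cases}$$
This function has no zero. Its sum over $\beta\subset\alpha$ is positive if the second case occurs.

Any two elements of $\alpha$ lie in a common $\beta$, because $k\ge3$. Hence the sum vanishes exactly when $\alpha\subseteq A_i$, its elements share their first $r-1$ digits, and $n_r(\alpha)=j$. Every $\alpha\subseteq A_i$ satisfies this for exactly one pair $(r,j)$. The indicator of $\alpha\subseteq A_i$ is therefore the sum of these $O(\log N)$ tests. ∎
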